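# An Efficient Approximation Scheme in Almost Linear Time for Unique Coverage on Unit Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The unique unit-square coverage problem asks for a subset of given axis-parallel unit squares that covers as many given points as possible exactly once. For an input of $N$ points and squares, Ito et al. (2016) obtained a $(1+\varepsilon)$-approximation in time $N^{O(1/\varepsilon)}$ and left open whether an efficient polynomial-time approximation scheme exists. We give one. It is deterministic, allows non-negative profits on the points, and runs in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}N^{1+o(1)}$ on a real RAM with the floor function. Assuming the Gap Exponential Time Hypothesis, the dependence on $\varepsilon$ is optimal up to the logarithmic factor in the exponent. For the budgeted problem, in which squares have costs, we give a scheme with running time $2^{O(\varepsilon^{-2}\log\varepsilon^{-1})}N^{1+o(1)}$.

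## 1. Introduction

Consider a finite set $\mathcal P$ of points and a finite set $\mathcal D$ of closed axis-parallel unit squares in the plane. A subset $\mathcal C\subseteq\mathcal D$ *uniquely covers* a point if the point lies in exactly one of its squares. The *unique unit-square coverage problem* asks for a subset that uniquely covers the most points. We allow each point to have a non-negative profit, and we maximize the total profit of the uniquely covered points.

In the *budgeted* problem, each square also has a non-negative cost, and the total cost of $\mathcal C$ may not exceed a given budget $B\ge0$.

We write $N=|\mathcal P|+|\mathcal D|$. A solution is $(1+\varepsilon)$-approximate if its profit is at least $\mathrm{OPT}/(1+\varepsilon)$. A polynomial-time approximation scheme (PTAS) is *efficient* (an EPTAS) if its running time is $f(\varepsilon)N^{O(1)}$, with an exponent independent of $\varepsilon$.

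### 1.1. Past work and motivation

Demaine et al. [6] introduced unique coverage for general set systems and gave a logarithmic approximation. Misra et al. [20] studied its parameterized complexity. Erlebach and van Leeuwen [8] introduced the geometric versions, which model receivers that are served only when exactly one transmitter reaches them. For unit squares they obtained the ratio $4+\varepsilon$. Van Leeuwen [21] improved this to $2+\varepsilon$ and proved strong NP-hardness. For unit disks, Ito et al. [12] obtained the ratio $4.31$.

The closest work to ours is the PTAS of Ito et al. [13] for unit squares, which also handles budgets. Its dynamic program remembers $O(1/\varepsilon)$ input squares at a time, and so takes time $N^{O(1/\varepsilon)}$. Chan and Hu [5] gave another PTAS by reducing all coordinates modulo one. The degree of its running time also grows with $1/\varepsilon$. The existence of an EPTAS is posed as an open question at the end of [13], and we know of no earlier answer.

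For neighboring problems such an improvement is unlikely. Marx [17] showed that independent set and point covering with unit squares have no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$. Efficient schemes are known for some variants of maximum coverage, such as placing rectangles freely [14] and maximizing the volume of a union of fat objects [2]. In those problems, covering a point twice does no harm.

### 1.2. Contribution of the paper

We prove three results.

- The unique unit-square coverage problem has an EPTAS with running time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}N^{1+o(1)}$ (Theorem 2.1).
- The budgeted problem has an EPTAS with running time $2^{O(\varepsilon^{-2}\log\varepsilon^{-1})}N^{1+o(1)}$. The budget is respected exactly (Theorem 5.1).
- Under the Gap Exponential Time Hypothesis (Gap-ETH), no scheme runs in time $2^{o(1/\varepsilon)}N^{O(1)}$, even for unit profits and no budget (Theorem 6.1).

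Several of our tools come from earlier work. We use shifting [1, 10], the mod-one coordinates of Chan and Hu [5], the sampling argument of Demaine et al. [6], and knapsack-style trimming [11]. A grid balanced by weight also appears in [14]. Our tables, indexed by incoming and outgoing information, follow Bui-Xuan et al. [3]. Rounding a table along a tree of logarithmic height is an idea of Lampis [15]. Advancing different rows at different speeds is already central to [13], and the lower bound follows the approach of Marx [18].

The new ingredients are a rounding of the relation "a square covers a point" that depends on the pair, and a decomposition of a solution into non-crossing diagonal pieces.

## 2. Main result

We work on a real RAM with the floor function. Logarithms are binary, and we assume $N\ge2$.

**Theorem 2.1.** *For $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximate solution to the unique unit-square coverage problem with non-negative profits can be found deterministically in time*
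$$N\cdot(\varepsilon^{-1}\log N)^{O(1/\varepsilon)}\;\le\;2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\,N^{1+o(1)}.$$

The inequality follows from two cases. If $1/\varepsilon\le\sqrt{\log N}$, the factor multiplying $N$ on the left is $N^{o(1)}$. Otherwise $\log N<\varepsilon^{-2}$, and this factor is $(1/\varepsilon)^{O(1/\varepsilon)}$. In particular, the $o(1)$ term does not depend on $\varepsilon$.

In this section we reduce the problem to square blocks of side $O(1/\varepsilon)$. Section 3 gives the algorithm for one block.

### 2.1. Preliminaries

Throughout the paper, let
$$k=\lceil12/\varepsilon\rceil,\qquad L=8(\lceil\log N\rceil+1),\qquad\gamma=\frac1{kL}.$$
We write $\mathsf{profit}(\mathcal C)$ for the total profit of the points uniquely covered by $\mathcal C$. We write $\mathsf{cov}(\mathcal C)$ for the total profit of the points covered at least once. The unbudgeted problem is the case where all costs are zero.

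Points and squares are both called *items*. The *position* $\langle o\rangle$ of an item $o$ is a pair of fractional parts: those of the coordinates of $o$ if it is a point, and those of its top right corner if it is a square.

We may assume that, in each coordinate, the positions are non-zero and pairwise distinct. To achieve this, take infinitesimals $\alpha\gg\beta>0$, multiply all points and square centers by $1-\alpha$, and translate the $j$th item by $(j\beta,j\beta)$. This symbolic perturbation changes no containment.

Each square now contains exactly one point $z$ of $\mathbb Z^2$, and we say that the square is *at* $z$. Each point of $\mathcal P$ lies in one cell of the integer grid, and we say that it is *at* the center of that cell.

A *direction* is a vector $\sigma\in\{+1,-1\}^2$. The *diagonal graph* has the lattice points and the cell centers as vertices. It joins each lattice point $z$ to the four centers $z+\sigma/2$. Write $a\le_\sigma b$ if $\sigma_1a_1\le\sigma_1b_1$ and $\sigma_2a_2\le\sigma_2b_2$, and write $a<_\sigma b$ if both inequalities are strict.

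A square $S$ at $z$ can cover only points at the neighbors of $z$. For a point $p$ at $z+\sigma/2$,
$$p\in S\iff\langle p\rangle\le_\sigma\langle S\rangle.\tag{1}$$
When $p\in S$, we say that this incidence *uses* the edge between $z$ and $z+\sigma/2$.

We first delete the squares of cost more than $B$. We then delete the points that have zero profit or lie in no remaining square. By (1), a sweep for each edge finds these points in $O(N\log N)$ total time. The largest remaining profit $w_{\max}$ is at most $\mathrm{OPT}$.

We also delete the points of profit less than $w_{\max}/(kN)$, which costs at most $\mathrm{OPT}/k$. The total profit is now at most $kN^2$ times the smallest profit.

From here on, $\mathrm{OPT}$ refers to this reduced instance. It suffices to find a solution of profit at least $(1-5/k)\mathrm{OPT}$, because
$$(1-1/k)(1-5/k)\ge1-\varepsilon/2\ge1/(1+\varepsilon).$$

The next lemma, essentially from [6], turns additive errors into relative errors.

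**Lemma 2.2.** *Every $\mathcal C\subseteq\mathcal D$ has a subset of profit at least $\mathsf{cov}(\mathcal C)/L$.*

*Proof.* Choose $j$ uniformly from $\{1,\dots,\lceil\log N\rceil+1\}$, and keep each square of $\mathcal C$ independently with probability $q=2^{-j}$. Consider a point in $m\ge1$ squares of $\mathcal C$. For $j=\lceil\log m\rceil+1$ we have $1/4<mq\le1/2$. For this $j$, the point is uniquely covered with probability
$$mq(1-q)^{m-1}\ge mq(1-mq)\ge1/8.$$
Hence the expected profit is at least $\mathsf{cov}(\mathcal C)/L$. □

### 2.2. Restricting the problem to blocks

For a *shift* $s\in\{0,\dots,k-1\}$, the lines $x\equiv s$ and $y\equiv s\pmod k$ divide the plane into $k\times k$ *blocks*. Discard the squares whose lattice point lies on one of these lines. Every surviving square lies inside one block, so the blocks form independent instances. We ignore blocks that contain no point of $\mathcal P$.

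**Lemma 2.3.** *For every $\mathcal C\subseteq\mathcal D$, there is a shift for which the surviving squares of $\mathcal C$ have profit at least $(1-2/k)\,\mathsf{profit}(\mathcal C)$.*

*Proof.* A uniquely covered point remains so if its square survives. Each square is discarded for at most two shifts. Averaging over the $k$ shifts gives the claim. □

## 3. Algorithm for a block

In this section there is no budget, and we prove the following lemma.

**Lemma 3.1.** *Suppose that a block has $N'$ items, total profit $W$, and optimal value $\mathrm{OPT}'$. A solution for the block of profit at least $\mathrm{OPT}'-3\gamma W$ can be found in time $N'(k\log N)^{O(k)}$.*

*Proof of Theorem 2.1.* For each shift, apply Lemma 3.1 to all blocks and take the union of the solutions. Return the best union. By Lemma 2.2 with $\mathcal C=\mathcal D$, the total profit of all points is at most $L\cdot\mathrm{OPT}$. For the shift that Lemma 2.3 gives for an optimal solution, we therefore obtain profit at least
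$$(1-2/k)\mathrm{OPT}-3\gamma L\cdot\mathrm{OPT}=(1-5/k)\mathrm{OPT}.$$
The total running time is $N(k\log N)^{O(k)}$. □

The proof of Lemma 3.1 rests on three key lemmas, namely Lemmas 3.2, 3.4 and 3.5. We state them here and prove them in Section 4.

### 3.1. Basic idea of our algorithm

A good solution may need arbitrarily many squares at one lattice point, so we cannot simply round all squares to a small grid. Instead, we arrange the items in a balanced tree and round the interaction of a point and a square at the node where they separate. For an instance whose incidences use $d$ edges, this leaves only $(k\log N)^{O(d)}$ states per node.

A block has $4k^2$ edges, so this alone gives an EPTAS with $k^2$ in the exponent. To reduce the exponent to $k$, we guess approximate positions for a few extreme items at each vertex. The rest of the solution then splits into independent parts along straight diagonal paths, each with at most $2k$ edges. These paths do not cross. We can therefore process them from left to right while remembering the guesses at only $O(k)$ vertices.

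### 3.2. Instances that use few edges

A *subinstance* consists of sets $\mathcal P'\subseteq\mathcal P$ and $\mathcal D'\subseteq\mathcal D$, where some points of $\mathcal P'$ may be declared *precovered*. For $\mathcal C\subseteq\mathcal D'$, let $\mathsf{val}(\mathcal C)$ be the total profit of

- the precovered points that lie in no square of $\mathcal C$, and
- the other points of $\mathcal P'$ that lie in exactly one square of $\mathcal C$.

Within a subinstance, $\mathsf{cov}$ counts only points of $\mathcal P'$. A *record* is a pair $(\mathcal C,a)$ with $a\le\mathsf{val}(\mathcal C)$, and we call $a$ its *value*. Sets in records are stored by pointers, together with their costs.

**Lemma 3.2.** *Consider a subinstance with $n$ items whose incidences all use edges of a given set $E$ of $d\ge1$ edges. Suppose that its total profit is at most $\rho\ge1$ times its smallest profit, and let $Q=\gamma^{-1}\log(2n\rho)$. In time $nQ^{O(d)}$ we can compute a list of $Q^{O(1)}$ records with the following property. For every $\mathcal C\subseteq\mathcal D'$, the list contains a record $(\mathcal C',a)$ such that*
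$$\mathsf{cost}(\mathcal C')\le\mathsf{cost}(\mathcal C)\qquad\text{and}\qquad a\ge(1-\gamma)\,\mathsf{val}(\mathcal C)-\gamma\,\mathsf{cov}(\mathcal C).$$

### 3.3. Plans

Fix a block, and let $\Gamma$ be the part of the diagonal graph inside the closed block. It has at most $3k^2$ vertices. Items occur only at its vertices of degree four.

Let $M=336k^3L$. Replace each point of profit $w>W/M$ by $\lceil wM/W\rceil$ copies that share its profit equally and have infinitesimally different positions. This gives an equivalent instance with at most $M$ additional points.

Next, divide the range $(0,1)$ of first coordinates of positions into at most $M+1$ intervals, called *columns*. We require the points in each column to have total profit at most $2W/M$. This is achieved by closing an interval as soon as its profit reaches $W/M$. Define *rows* in the same way for the second coordinate.

The *rounded position* $[o]\in\{1,\dots,M+1\}^2$ of an item consists of its column and its row. Rounding is monotone, so
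$$\langle o\rangle\le_\sigma\langle o'\rangle\implies[o]\le_\sigma[o'],\qquad\qquad[o]<_\sigma[o']\implies\langle o\rangle\le_\sigma\langle o'\rangle.\tag{2}$$
For each lattice point and each rounded position of a square at it, choose one such square as a representative.

An *axis* is one of the two pairs $\{\sigma,-\sigma\}$ of opposite directions. A *plan* gives each vertex $x$ of $\Gamma$ an axis and a multiset $F(x)$ of at most 28 elements of $\{1,\dots,M+1\}^2$, called *marks*. At a lattice point, every mark must be the rounded position of a square at that point. The representatives of these marks, counted with multiplicity, are the *fixed squares* of the plan.

Let $\theta(x)=2$ if $x$ is a lattice point, and $\theta(x)=1$ if $x$ is a cell center. A direction $\tau$ is *closed* for an item $o$ at $x$ if at least $\theta(x)$ marks $f\in F(x)$ satisfy $[o]\le_\tau f$. Otherwise $\tau$ is *open* for $o$. The item is *aligned* if it has at most one open direction, or if its open directions are exactly the two directions of the axis of $x$.

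A point $p$ at $x$ is *clear* if $[p]$ shares neither its row nor its column with any mark at $x$ or at a neighbor of $x$. The plan *retains* the following items.

- A point is retained if it is clear, is aligned, and lies in at most one fixed square. If it lies in one, it is declared precovered.
- A square $S$ at $z$ is retained if it is aligned, and there are no direction $\sigma$ and mark $f\in F(z+\sigma/2)$ with $f<_\sigma[S]$.

**Lemma 3.3.** *Suppose that a retained square $S$ at $z$ covers a retained point $p$ at $z+\sigma/2$. Then $\sigma$ is open for $S$, and $-\sigma$ is open for $p$.*

*Proof.* By (1) and (2), we have $[p]\le_\sigma[S]$.

If $\sigma$ were closed for $S$, two marks $f\in F(z)$ would satisfy $[p]\le_\sigma f$. Since $p$ is clear, this gives $[p]<_\sigma f$ for both. Then two fixed squares cover $p$, and $p$ is not retained.

If $-\sigma$ were closed for $p$, some mark $f\in F(z+\sigma/2)$ would satisfy $f\le_\sigma[p]$. Since $p$ is clear, this gives $f<_\sigma[S]$, and $S$ is not retained. □

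### 3.4. Runs and the key lemmas

Given a plan, join at each vertex the two edges along its axis, provided that both exist. This partitions the edges of $\Gamma$ into straight paths, which we call *runs*. Each run has at most $2k$ edges.

A retained item is aligned, so the edges leaving its vertex in its open directions all lie in one run. Assign the item to that run. If it has no open direction, assign it to the run containing the edge in direction $(+1,+1)$.

Each run $R$ thus defines a subinstance, whose objective we denote by $\mathsf{val}_R$. By Lemma 3.3, if a retained square covers a retained point, then both are assigned to the same run, and their incidence uses an edge of that run.

Choose any subset $\mathcal C_R$ of the squares assigned to each run $R$. A point that contributes to $\mathsf{val}_R(\mathcal C_R)$ is covered exactly once by the multiset consisting of the fixed squares and all the chosen subsets. Removing repeated squares preserves this. Hence
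$$\mathsf{profit}\Bigl(\{\text{fixed squares}\}\cup\bigcup_R\mathcal C_R\Bigr)\ge\sum_R\mathsf{val}_R(\mathcal C_R).\tag{3}$$
The second key lemma says that some plan loses little.

**Lemma 3.4.** *There are a plan and subsets $\mathcal C_R$ such that $\sum_R\mathsf{val}_R(\mathcal C_R)\ge\mathrm{OPT}'-\gamma W$.*

To search over plans, divide the block into $2k$ horizontal *slabs* of height $1/2$. Each slab contains $2k$ edges of $\Gamma$, ordered from left to right. For a set $E'$ of edges, call a vertex *active* if it has an edge in $E'$ and an edge outside $E'$. We call $E'$ a *front* if

(a) in every slab, the edges of $E'$ form an initial part of the left-to-right order, and

(b) at most $4k+2$ vertices are active.

**Lemma 3.5.** *The runs of any plan can be ordered so that the union of every initial sequence of runs is a front.*

### 3.5. Algorithm for the problem on a block

The *label* of a vertex consists of its axis, its marks, and the marks of its neighbors. A vertex has $M^{O(1)}$ possible labels.

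The labels on a straight path $R$ determine whether $R$ is a run. If it is, they also determine its subinstance. Apply Lemma 3.2 to this subinstance, with $E$ the edge set of $R$, and call the largest value of a returned record the *score* of the labeled path. We have $d\le2k$, $n\le N'+M$ and $\rho\le\max\{kN^2,2M\}$. A score therefore takes time $N'(k\log N)^{O(k)}$ to compute.

We find a plan of maximum total score as a longest path in a directed acyclic graph. A node is a front $E'$ together with labels for its active vertices. An arc adds a labeled straight path $R$, edge-disjoint from $E'$, subject to four conditions:

1. $E'\cup R$ is a front.
2. The labels on $R$ agree with the stored labels of the active vertices.
3. The labels of adjacent vertices of $R$ agree on the marks of both vertices.
4. $R$ is a run according to the axes in these labels.

The head of the arc keeps the labels of the vertices that are active for $E'\cup R$. The length of the arc is the score of $R$.

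Consider a path from the empty front to the full edge set. A vertex keeps its label from the time its first edge is added until its last edge is added, and condition 3 is checked on every edge. The labels therefore come from a single plan, and the added paths are its runs. Conversely, by Lemma 3.5, every plan yields such a path.

There are at most $(2k+1)^{2k}$ fronts, and each node or arc involves $O(k)$ labels. The graph thus has $M^{O(k)}$ nodes and arcs, and a longest path is found in time $N'(k\log N)^{O(k)}$.

Now take the plan and the subsets of Lemma 3.4. Different runs have disjoint point sets, so the values $\mathsf{val}_R(\mathcal C_R)$ sum to at most $W$, and so do the values $\mathsf{cov}(\mathcal C_R)$. By Lemma 3.2, the total score of this plan is at least
$$\sum_R\mathsf{val}_R(\mathcal C_R)-2\gamma W\ge\mathrm{OPT}'-3\gamma W.$$
We output the fixed squares of the best plan together with the sets in its best records. By (3), their profit is at least the total score. This proves Lemma 3.1. □

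## 4. Proofs of key lemmas

### 4.1. Proof of Lemma 3.2

#### 4.1.1. Buckets

Sort the items by the first coordinate of their positions, and make them the leaves of a balanced binary tree in this order. We identify a node with its set of leaves. Every root-to-leaf path has at most $h=\lceil\log n\rceil+1$ nodes. Let $\eta=\gamma/(8h)$.

For an edge $e\in E$ joining a lattice point $z$ to $z+\sigma/2$, let $\mathcal D_e$ and $\mathcal P_e$ be the squares and points of the subinstance at its two ends. The *key* of such an item $o$, with respect to $e$, is $\sigma_2\langle o\rangle_2$.

A square $S\in\mathcal D_e$ *faces* a point $p\in\mathcal P_e$ if $\sigma_1\langle p\rangle_1<\sigma_1\langle S\rangle_1$. By (1), $S$ covers $p$ exactly when it faces $p$ and has the larger key. For disjoint nodes $u$ and $u'$, either all squares of $\mathcal D_e\cap u'$ face all points of $\mathcal P_e\cap u$, or none faces any.

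For every node $u$ and edge $e$, sort $\mathcal P_e\cap u$ by increasing key and divide it greedily into *buckets*. A bucket starts with the next point. It takes further points as long as its total profit stays at most $\eta$ times the total profit of the preceding buckets.

By maximality, any two consecutive buckets increase the accumulated profit by a factor of more than $1+\eta$. Hence each pair $(u,e)$ has at most $b=O(\eta^{-1}\log(2\rho))$ buckets.

#### 4.1.2. The rounded objective

Let $S\in\mathcal D_e$ face $p\in\mathcal P_e$. Let $u$ be the highest node that contains $p$ but not $S$, and let $A$ be the bucket of $(u,e)$ containing $p$. We say that

- $S$ *touches* $p$ if its key exceeds the smallest key in $A$, and
- $S$ *secures* $p$ if its key exceeds the largest key in $A$.

No other pairs touch or secure. Securing implies covering, and covering implies touching.

Given $\mathcal C$, a precovered point is *counted* if no square of $\mathcal C$ touches it. Any other point is counted if exactly one square of $\mathcal C$ touches it and that square secures it. Let $g(\mathcal C)$ be the total profit of the counted points.

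**Lemma 4.1.** $\mathsf{val}(\mathcal C)-\gamma\,\mathsf{cov}(\mathcal C)\le g(\mathcal C)\le\mathsf{val}(\mathcal C)$.

*Proof.* Every counted point contributes to $\mathsf{val}(\mathcal C)$, which gives the upper bound.

Suppose that $p$ contributes to $\mathsf{val}(\mathcal C)$ but is not counted. Then at most one square of $\mathcal C$ covers $p$, and some $S\in\mathcal C$ touches $p$ without securing it. Take $e$, $u$ and $A$ as in the definition, and let $u'$ be the sibling of $u$. Then $S\in u'$.

Say that a square *splits* $A$ if its key lies between the smallest and the largest key of $A$. The square $S$ splits $A$. We claim that one of the (at most) two squares of largest key in $\mathcal C\cap\mathcal D_e\cap u'$ splits $A$. This is clear if $S$ is one of them. Otherwise both have larger keys than $S$, and one of them does not cover $p$. Its key lies between those of $S$ and $p$, so it splits $A$.

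Thus every lost point lies in one of at most two buckets for some pair $(u,e)$. Each of these buckets is split by a square of $\mathcal C$ that faces its points. Such a bucket has at least two points, so its profit is at most $\eta$ times that of the preceding buckets. All points in those preceding buckets are covered by the splitting square.

The loss for $(u,e)$ is therefore at most $2\eta$ times the profit of the covered points in $\mathcal P_e\cap u$. Each point lies in at most $h$ nodes and at most four sets $\mathcal P_e$. The total loss is at most $8h\eta\,\mathsf{cov}(\mathcal C)=\gamma\,\mathsf{cov}(\mathcal C)$. □

#### 4.1.3. Signatures

Regard each node as an ancestor of itself. Let $K_e(v)$ consist of $-\infty$ and the smallest and largest keys of all buckets of $(u,e)$, where $u$ ranges over the ancestors of $v$ and their siblings. Then $|K_e(v)|\le4hb+1$, and $K_e(v)\subseteq K_e(v')$ for each child $v'$ of $v$.

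We summarize a set $\mathcal C$ at $v$ by two signatures. In both, values are taken with multiplicity, and missing values are $-\infty$.

The *outgoing signature* lists, for each $e$, the two largest keys in $\mathcal C\cap\mathcal D_e\cap v$, each rounded down to an element of $K_e(v)$.

For the incoming signature, consider a square $S\in\mathcal C\cap\mathcal D_e$ outside $v$, on the side of $v$ from which squares face its points. Let $u$ be the highest ancestor of $v$ that does not contain $S$. Among the buckets of $(u,e)$,

- let $t(S)$ be the largest key in the last bucket whose smallest key is below the key of $S$, and
- let $s(S)$ be the largest key in the last bucket whose largest key is below the key of $S$.

Either value is $-\infty$ if there is no such bucket. Both values lie in $K_e(v)$. The square $S$ touches exactly the points of $\mathcal P_e\cap v$ with key at most $t(S)$, and it secures exactly those with key at most $s(S)$. The *incoming signature* lists, for each $e$, the two largest values $t(S)$ and the largest value $s(S)$.

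These signatures obey three rules, where $v_1$ and $v_2$ denote the children of $v$.

(i) The outgoing signatures at $v_1$ and $v_2$ determine the one at $v$. This holds because $K_e(v)$ is contained in both $K_e(v_1)$ and $K_e(v_2)$.

(ii) The incoming signature at $v$ and the outgoing signature at $v_2$ determine the incoming signature at $v_1$, and symmetrically. Indeed, a square outside $v$ has the same values $t$ and $s$ at $v_1$ as at $v$. For a square in $v_2$, the relevant ancestor is $v_1$, and $K_e(v_2)$ contains the smallest and largest keys of its buckets. So $t$ and $s$ are non-decreasing functions of the rounded key of the square.

(iii) If $v$ is a leaf holding a point, the incoming signature determines whether the point is counted. It tells whether zero, one, or at least two squares touch the point, and whether some square secures it.

#### 4.1.4. The dynamic program

Let $\phi$ be any candidate incoming signature at $v$, that is, three elements of $K_e(v)$ for each $e$. For $\mathcal C\subseteq\mathcal D'\cap v$, rules (ii) and (iii) define recursively the counted profit $g_v(\phi,\mathcal C)$ inside $v$. It satisfies
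$$g_v(\phi,\mathcal C)=g_{v_1}(\phi_1,\mathcal C\cap v_1)+g_{v_2}(\phi_2,\mathcal C\cap v_2).\tag{4}$$
Here $\phi_1$ depends only on $\phi$ and the outgoing signature of $\mathcal C\cap v_2$, and symmetrically for $\phi_2$. At the root, taking all entries of $\phi$ to be $-\infty$ gives $g$.

For each node $v$, incoming signature $\phi$, and outgoing signature $\psi$, we store a list of sets with outgoing signature $\psi$. Each set is stored with its cost and its value $g_v(\phi,\cdot)$. At a leaf we list all choices. At an inner node we try all pairs of outgoing signatures of the children that yield $\psi$, and we combine the corresponding lists by (4).

We then *trim* the list. Let $w_{\min}$ be the smallest profit. Keep one cheapest set of value zero, and one cheapest set with value in each interval
$$\bigl[\,w_{\min}(1+\eta)^j,\;w_{\min}(1+\eta)^{j+1}\,\bigr),\qquad j\ge0.$$
A trimmed list has $O(b)$ members. Each discarded set is replaced by one of no larger cost, whose value is smaller by a factor of at most $1+\eta$. At the root, we merge the lists for all $\psi$ and trim once more.

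Replacing a set by another from the same list preserves its outgoing signature, and hence preserves the other summand in (4). By induction on the height, every $\mathcal C\subseteq\mathcal D'$ is represented in the final list by a set $\mathcal C'$ of no larger cost with
$$g(\mathcal C')\ge(1+\eta)^{-h}g(\mathcal C)\ge(1-\gamma)\,g(\mathcal C).$$
We return the pairs $(\mathcal C',g(\mathcal C'))$. By Lemma 4.1, they are records with the required guarantee.

Each node has $(hb)^{O(d)}=Q^{O(d)}$ signatures, so the running time is $nQ^{O(d)}$. □

### 4.2. Proof of Lemma 3.4

We first show that marking a few extreme items aligns all the others. Words such as "leftmost" refer to positions.

**Lemma 4.2.** *Let $X$ be a set of items at a vertex $x$, and let $\theta=\theta(x)$. Let $Y\subseteq X$ contain the $2\theta-1$ leftmost, the $2\theta-1$ rightmost, the $2\theta-1$ lowest and the $2\theta-1$ highest items of $X$, with $Y=X$ if $|X|<2\theta-1$. If $F(x)$ is the multiset of rounded positions of $Y$, then some choice of axis makes all items of $X\setminus Y$ aligned.*

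*Proof.* Let $o\in X\setminus Y$. We claim that if a direction is open for $o$, then both perpendicular directions are closed. By symmetry, suppose that $(+1,+1)$ is open.

The $2\theta-1$ highest items give marks $f$ with $f_2\ge[o]_2$. At most $\theta-1$ of these have $f_1\ge[o]_1$, so at least $\theta$ have $f_1<[o]_1$. Hence $(-1,+1)$ is closed. The rightmost items show in the same way that $(+1,-1)$ is closed.

So an item of $X\setminus Y$ either has at most one open direction, or its open directions form an axis. It remains to show that two items $o$ and $o'$ cannot have different axes of open directions. Suppose that they do, and choose $\tau$ with $[o]\le_\tau[o']$.

If $\tau$ is open for $o$, it is closed for $o'$. By transitivity it is then closed for $o$, a contradiction. Otherwise $\tau$ lies in the axis of $o'$, so $-\tau$ is open for $o'$ and closed for $o$. Since $[o']\le_{-\tau}[o]$, transitivity again gives a contradiction. □

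Now let $\mathcal C$ be an optimal solution for the block. We select some items at each vertex.

- At a cell center, select the leftmost, rightmost, lowest and highest of the points uniquely covered by $\mathcal C$, if there are any.
- At a lattice point, select the three leftmost, three rightmost, three lowest and three highest squares of $\mathcal C$, or all of them if there are fewer than three. Also select every square of $\mathcal C$ there that covers a selected point.

The four cells around a lattice point contain at most 16 selected points, and each is covered by only one square of $\mathcal C$. So at most $12+16=28$ items are selected at any vertex.

Take the rounded positions of the selected items as marks. Choose the axes by Lemma 4.2, where $X$ is the set of squares of $\mathcal C$, or of uniquely covered points, at the vertex.

Every unselected square $S\in\mathcal C$ is retained. It is aligned by Lemma 4.2. If $S$ is at $z$ and a mark $f\in F(z+\sigma/2)$ satisfied $f<_\sigma[S]$, then by (1) and (2) $S$ would cover a selected point and would itself be selected. Let $\mathcal C_R$ consist of the unselected squares of $\mathcal C$ assigned to the run $R$.

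Let $p$ be a clear point uniquely covered by $\mathcal C$. A selected point is not clear, so $p$ is unselected and hence aligned. Because $p$ is clear, a selected square covers $p$ if and only if its representative does. Thus $p$ is retained, and it is precovered exactly when its unique square in $\mathcal C$ is selected.

If that square is selected, no square of any $\mathcal C_R$ covers $p$. If it is unselected, Lemma 3.3 shows that it is assigned to the same run as $p$. In both cases $p$ contributes to $\mathsf{val}_R(\mathcal C_R)$ for its run $R$.

Finally, there are at most $84k^2$ marks. The row and the column of each mark contain points of total profit at most $4W/M$. The points that are not clear therefore have total profit at most $336k^2W/M=\gamma W$. □

### 4.3. Proof of Lemma 3.5

We use a theorem of Guibas and Yao [9] in the following form. Any finite family of pairwise disjoint segments in the plane can be ordered so that, whenever a horizontal line meets two of them, the one on the left comes first.

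At most one run passes through any vertex, and all other runs at that vertex end there. Shortening every run slightly at both ends therefore makes the runs pairwise disjoint. Order them by the theorem, and let $E'$ be the union of an initial sequence. Applying the ordering property to the middle line of each slab gives condition (a).

The vertices of $\Gamma$ lie on $2k+1$ horizontal lines. For condition (b), it suffices to show that each line contains at most two active vertices. Suppose that $x$, $y$ and $x'$ are active and lie on one line, in this order from left to right.

Some run $R$ has an edge at $y$ in every slab adjacent to this line. If the line is the top or bottom of the block, any run at $y$ will do. Otherwise $y$ has degree four, and we take the run passing through it.

In each adjacent slab, the edge of $R$ lies to the right of the edges at $x$ and to the left of the edges at $x'$. Since $x$ has an edge outside $E'$, condition (a) shows that $R$ is not in the initial sequence. Since $x'$ has an edge in $E'$, it shows that $R$ is in the sequence. This is a contradiction. □

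## 5. Budgeted version

With a budget, the total profit of all points may be far larger than $\mathrm{OPT}$, so the error in Lemma 3.1 is no longer affordable. The error in Lemma 3.2 involves only the points that the solution covers, and we can apply that lemma to whole blocks.

**Theorem 5.1.** *For $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximate solution of cost at most $B$ to the budgeted unique unit-square coverage problem can be found deterministically in time*
$$N\cdot(\varepsilon^{-1}\log N)^{O(1/\varepsilon^2)}\;\le\;2^{O(\varepsilon^{-2}\log\varepsilon^{-1})}\,N^{1+o(1)}.$$

*Proof.* For each shift, apply Lemma 3.2 to every block, with $d=4k^2$ and no precovered points. Combine the lists along a balanced binary tree whose leaves are the blocks. At an inner node, take all unions of one record from each child, adding their costs and values. Then trim as in Section 4.1.4, with ratio $1+\gamma$. Over all shifts, return the set in a record of largest value among those of cost at most $B$.

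Let $\mathcal C$ be the surviving part of an optimal solution for the shift given by Lemma 2.3. Every subset of $\mathcal C$ respects the budget, so Lemma 2.2 gives $\mathsf{cov}(\mathcal C)\le L\cdot\mathrm{OPT}$. By Lemma 3.2, we can choose one record per block with total cost at most $B$ and total value at least
$$(1-\gamma)(1-2/k)\mathrm{OPT}-\gamma L\cdot\mathrm{OPT}\ge(1-4/k)\mathrm{OPT}.$$
The combining tree has height at most $L$. Trimming therefore preserves at least a fraction $(1+\gamma)^{-L}\ge1-1/k$ of this value, and it never increases the cost. The returned set has profit at least $(1-5/k)\mathrm{OPT}$.

All lists have length $(k\log N)^{O(1)}$, so the total time is $N(k\log N)^{O(k^2)}$. The second bound follows as in Section 2, by comparing $\varepsilon^{-2}$ with $\sqrt{\log N}$. □

## 6. Lower bound

We use the following consequence of Gap-ETH [7, 16], stated in [4, Lemma 3]. Consider CNF formulas with $n$ variables and $m$ clauses, in which every clause has at most three literals and every variable occurs at most three times. There are constants $\delta,\delta'>0$ such that no algorithm running in time $2^{\delta'n}$ distinguishes satisfiable formulas from those for which every assignment violates at least $\delta m$ clauses.

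**Theorem 6.1.** *Assuming Gap-ETH, there is a constant $c_0>0$ such that no algorithm, given $\varepsilon$ and an instance with unit profits and no budget, finds a $(1+\varepsilon)$-approximate solution in time $2^{c_0/\varepsilon}N^{O(1)}$.*

*Proof.* We encode a formula first by "exactly one" constraints, and then by points and squares.

*Gates.* Write $\mathrm{One}(\cdot)$ for the constraint that exactly one of the listed Boolean variables is true. The constraint $\mathrm{One}(x,x')$ expresses negation, and two negations make a copy. The constraints
$$\mathrm{One}(x,x'),\quad\mathrm{One}(y,y'),\quad\mathrm{One}(x',z,a),\quad\mathrm{One}(y',z,b),\quad\mathrm{One}(a,b,c)$$
say that $x=z+a$, $y=z+b$ and $a+b+c=1$. For each choice of $x$ and $y$ they have exactly one solution, and in it $z=x\wedge y$. Their incidence graph is a cycle with pendant paths, so $x$, $y$ and $z$ can all lie on the outer face.

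Two crossing wires can be simulated by a planar circuit of AND and NOT gates [19]. Using copies to reduce degrees, we can therefore express any fixed Boolean circuit by a system of constraints whose incidence graph is planar with maximum degree three.

*Tiles.* Form an array of tiles with one row per clause and one column per variable. Tile $(i,j)$ receives a bit $x$ from above and a bit $s$ from the left, where $s$ is taken to be false in the first column. It passes $x$ downward. To the right it passes true if and only if $s$ is true or giving variable $j$ the value $x$ satisfies clause $i$. In the last column, a one-variable constraint requires this output to be true. The inputs of the top row are free.

There are only constantly many types of tiles. For each type, fix a crossing-free drawing along grid lines in a box of a common constant size. Adjacent tiles share the variable on their common side.

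*Geometry.* Call a lattice point even or odd according to the sum of its coordinates. Scale the drawing by a large even constant, and move each constraint by one unit, rerouting its edges locally. Variables are now even and constraints are odd. Add a detour of extra length two to an edge where needed, so that every edge becomes a path of length $1$ modulo $4$. For a sufficiently large scale, all this can be done so that the drawing is an induced subgraph of the grid.

Regard every even vertex of the drawing as a variable, and every odd vertex as a $\mathrm{One}$ constraint on its neighbors. Each original edge now carries an even number of negations, so every tile keeps its meaning.

Place a point at each odd vertex, and center a square of side two at each even vertex. A square contains exactly the points at its grid neighbors. Thus a constraint holds exactly when its point is uniquely covered by the squares of the true variables. Scaling by $1/2$ gives a unit-square instance with $N\le c_1nm$ for a constant $c_1$.

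*The gap.* If the formula is satisfiable, all points can be uniquely covered. Conversely, suppose that a solution uniquely covers all but $t$ points. Then at most $t$ tiles contain a violated constraint.

Read an assignment from the top inputs. A clause is satisfied unless one of these tiles lies in its row or in the column of one of its variables. Each variable occurs at most three times, so at most $4t$ clauses are violated.

Set $\varepsilon=\delta/(5c_1n)$. For a satisfiable formula, a $(1+\varepsilon)$-approximate solution misses at most $\varepsilon N\le\delta m/5$ points. If every assignment violates at least $\delta m$ clauses, every solution misses at least $\delta m/4$ points. The assumed algorithm therefore distinguishes the two cases in time $2^{5c_1c_0n/\delta}n^{O(1)}$. For $c_0<\delta\delta'/(5c_1)$, this contradicts Gap-ETH. □

## 7. Conclusion

Both the unique unit-square coverage problem and its budgeted version admit an EPTAS whose running time is almost linear in $N$. This settles the question left in [13].

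Two gaps remain. Without a budget, our exponent $\varepsilon^{-1}\log\varepsilon^{-1}$ exceeds the conditional lower bound by a logarithmic factor. With a budget, it is larger by a further factor of $1/\varepsilon$, because the rows and columns of Section 3.3 are balanced against the total profit of a block.

Our proofs rely on (1), which describes all four corners of a square by one position modulo one. Squares of different sizes and unit disks have no such description, and our results do not cover them.
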